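\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Online Learning Algorithms for Functional Data\\ Collected under Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online estimate is often used while the data are still being collected, so that later curves depend on earlier responses. We study functional linear regression in a reproducing kernel Hilbert space under such feedback. The usual kurtosis assumption is imposed conditionally on the past, and no independence, stationarity or mixing is required. We prove that the online regularized learning algorithm then gains nothing from capacity assumptions. With the best step-sizes, regularization parameters and averaging weights, its worst-case prediction and estimation errors have exactly the capacity independent orders $n^{-2\theta/(2\theta+1)}$ and $n^{-r/(r+1)}$. This happens already for identically distributed curves in a plane and arbitrarily weak feedback. We then construct a one-pass algorithm that stores a number of functions independent of $n$ and attains the minimax rates of independent sampling, $n^{-2\theta/(2\theta+s)}$ and $n^{-2r/(2r+1+s)}$, for $2\theta+s\ge1$ and feedback of any fixed strength.
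\end{abstract}

{\bf Keywords}: Functional linear model, Online learning, Adaptively collected data, Reproducing kernel Hilbert spaces, Minimax rates.

\section{Introduction}

We observe a stream of curves $X_i\in\mathcal L^2(\mathcal T)$ and responses
\begin{equation}\label{eq:model}
Y_i=\int_{\mathcal T}\beta^*(t)X_i(t)\,dt+\varepsilon_i=\ip{\beta^*}{X_i}_2+\varepsilon_i,\qquad i=1,2,\dots,
\end{equation}
where $\mathcal T$ is a compact Euclidean domain and $\beta^*\in\mathcal L^2(\mathcal T)$ is unknown. The stream is adapted to a filtration $(\mathcal F_i)$, and the noise satisfies
\[
\E[\varepsilon_i\mid\mathcal F_{i-1},X_i]=0,\qquad \E[\varepsilon_i^2\mid\mathcal F_{i-1},X_i]\le\sigma^2 .
\]
In the prediction problem one wants the functional $\ip{\beta^*}{\cdot}_2$, and in the estimation problem one wants the slope $\beta^*$ itself.

Kernel methods for this model go back to \cite{YC,CY}. Let $K$ be a Mercer kernel on $\mathcal T$ whose integral operator $L_K$ has infinite rank, and let $(\mathcal H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space (RKHS). The \emph{online regularized learning algorithm} is given by $\beta_1=0$ and
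\begin{equation}\label{eq:sgd}
\beta_{k+1}=\beta_k-\gamma_k\big[(\ip{\beta_k}{X_k}_2-Y_k)L_KX_k+\lambda_k\beta_k\big].
\end{equation}
It was analyzed by Mao and Guo \cite{MG} for constant $\lambda_k>0$, and in \cite{CTFG,GGS} for $\lambda_k=0$. For slopes of regularity $\theta$ (prediction) or $r$ (estimation), these works give the \emph{capacity independent} rates
\begin{equation}\label{eq:slow}
n^{-\frac{2\theta}{2\theta+1}}\qquad\text{and}\qquad n^{-\frac{r}{r+1}},
\end{equation}
up to logarithms. Under a capacity condition with exponent $s<1$, the minimax rates are the faster ones
\begin{equation}\label{eq:fast}
n^{-\frac{2\theta}{2\theta+s}}\qquad\text{and}\qquad n^{-\frac{2r}{2r+1+s}} .
\end{equation}
Online algorithms reach the second rate with the last iterate \cite{GGS,MG}, and in kernel regression they reach the first by averaging when $2\theta+s\ge1$ \cite{DB}. So a learner that keeps one or two functions can be as accurate as a batch method.

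All these results assume independent data. Yet a main reason to learn online is to act on the current estimate. When it influences which patient, specimen or input signal is examined next, the curve $X_k$ depends on $\varepsilon_1,\dots,\varepsilon_{k-1}$. We ask whether online learning remains as accurate as batch learning under this \emph{feedback}.

For algorithm \eqref{eq:sgd} the answer is no. Its best worst-case rates become exactly \eqref{eq:slow}, whatever the capacity, the tuning and the averaging. For online learning as such the answer is yes. We give a one-pass algorithm with a bounded number of stored functions that attains \eqref{eq:fast}. To our knowledge, it is the first algorithm with such memory that attains capacity dependent minimax rates under feedback without a mixing assumption.

Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:prelim} collects the estimates on which the upper bounds rest. The two algorithms are analyzed in Sections~\ref{sec:sgd} and~\ref{sec:dyadic}. The remaining proofs are in the Appendix.

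\section{Main Results}\label{sec:main}

Fix an integer $w\ge1$ and cut the stream into consecutive \emph{windows} $B_1,B_2,\dots$ of $w$ observations. The main case is $w=1$. Let $\E_k$ denote conditional expectation given the past at the start of $B_k$, and put
\[
Q_k(\beta)=\frac1w\sum_{i\in B_k}\ip{\beta}{X_i}_2^2 .
\]

\begin{assumption}\label{as:moment}
There are a positive trace-class operator $L_C$ on $\mathcal L^2(\mathcal T)$ and a number $\kappa\ge1$ such that, with $\|\beta\|_C=\|L_C^{1/2}\beta\|_2$, almost surely
\[
\E_kQ_k(\beta)\ge\|\beta\|_C^2,\qquad \E_k[Q_k(\beta)^2]\le\kappa^2\|\beta\|_C^4\qquad\text{for all }k\text{ and }\beta\in\mathcal L^2(\mathcal T).
\]
\end{assumption}

The operator $L_C$ is unknown to the learner. For i.i.d.\ centered curves and $w=1$, taking $L_C$ to be the covariance operator gives the kurtosis assumption of \cite{CY,GGS,MG}. Here are two examples with feedback.
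\begin{itemize}
\item The curve $X_k$ is conditionally centered Gaussian, and its covariance is any function of the past with values between $L_C$ and $DL_C$. Then $\kappa^2=3D^2$.
\item At each step $A$ fresh candidates are drawn from a law with kurtosis constant $c$. With probability $p$ one is selected uniformly, and otherwise by an arbitrary rule. Then $\kappa^2=cA/p^2$.
\end{itemize}
Windows with $w>1$ allow designs that are degenerate at single steps.

We measure the estimation error by $\|\beta-\beta^*\|_K^2$ and the excess prediction error by $\|\beta-\beta^*\|_C^2$. The latter agrees within a factor $\kappa$ with the conditional excess squared loss $\E_kQ_k(\beta-\beta^*)$ on the next window. Let
\[
T_K=L_C^{1/2}L_KL_C^{1/2},\qquad T_C=L_K^{1/2}L_CL_K^{1/2}.
\]
The regularity and capacity conditions are those of \cite{MG}, with explicit constants.

\begin{assumption}\label{as:theta}
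$L_C^{1/2}\beta^*=T_K^\theta g^*$ with $\|g^*\|_2\le R$ and $0<\theta\le1$.
\end{assumption}
\begin{assumption}\label{as:cap}
$\Tr(T_K^s)\le\rho^s$ with $\rho>0$ and $0<s\le1$.
\end{assumption}
\begin{assumption}\label{as:r}
$\beta^*=L_K^{1/2}T_C^rg_*$ with $\|g_*\|_2\le R$ and $0<r\le1/2$.
\end{assumption}

By the polar decomposition of $L_C^{1/2}L_K^{1/2}$, Assumption~\ref{as:r} implies Assumption~\ref{as:theta} with $\theta=r+1/2$. This value of $\theta$ is understood whenever we speak of the estimation error. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\kappa,\sigma,R,\rho,\theta,s$, but not on $n$, $w$ or the stream. In lower bounds we assume $\sigma,R>0$.

A \emph{tuning} of algorithm \eqref{eq:sgd} consists of deterministic numbers $\gamma_k,\lambda_k,p_k\ge0$, possibly depending on $n$, with $\gamma_k(\rho+\lambda_k)\le1$ and $\sum_{k\le n+1}p_k=1$. Its output is $\bar\beta=\sum_{k\le n+1}p_k\beta_k$. This includes the last iterate and all weighted averages.

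\begin{theorem}\label{thm:sgd}
Let $w=1$ and $\kappa^2\ge3$. With the supremum taken over all streams satisfying Assumptions~\ref{as:moment}--\ref{as:cap},
\[
\inf_{\rm tunings}\ \sup\ \E\|\bar\beta-\beta^*\|_C^2\asymp n^{-\frac{2\theta}{2\theta+1}} .
\]
With Assumption~\ref{as:r} in place of Assumption~\ref{as:theta},
\[
\inf_{\rm tunings}\ \sup\ \E\|\bar\beta-\beta^*\|_K^2\asymp n^{-\frac{r}{r+1}} .
\]
For each $0<\delta\le1/8$, the lower bounds hold, with constants depending also on $\delta$, on streams of the following kind. The pairs $(X_k,Y_k)$ are identically distributed, and $X_k$ takes four values in a plane, each with conditional probability between $(1-\delta)/4$ and $(1+\delta)/4$.
\end{theorem}

The exponent $s$ does not appear in these rates. The example uses the same feedback rule for all tunings: the design reacts to the sign of one coefficient of the current iterate. If its observations were drawn independently from their common law, the averaged algorithm would have prediction error $O(1/n)$ for $\theta\ge1/2$ \cite{BM}. The loss is therefore due to feedback alone.

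The mechanism is as follows. With step-size $\gamma$, the iterate fluctuates by about $\sqrt\gamma$ along the leading eigenfunction. A design correlated with the sign of this fluctuation turns it into a steady drift along an eigenfunction with a small eigenvalue. Averaging removes the fluctuation but not the drift.

We now describe an algorithm that takes large steps only in a recursion into which no new responses enter. For $\lambda>0$ and $\beta\in\mathcal H_K$ put
\[
A_k\beta=\frac1w\sum_{i\in B_k}\ip{\beta}{X_i}_2L_KX_i,\qquad
g_k(\beta)=A_k\beta-\frac1w\sum_{i\in B_k}Y_iL_KX_i+\lambda\beta .
\]

\paragraph{The dyadic epoch.} The input is a function $\beta^0\in\mathcal H_K$, a number $\lambda>0$ and integers $m,H\ge1$. The epoch has rounds $1,\dots,2^H$. A \emph{pair} $(I,J)$ consists of the left and right halves of a dyadic interval of rounds. For each $i<2^H$, exactly one pair has $\max I=i$. Each pair carries a direction $z_I\in\mathcal H_K$, a scale $\nu_I$, and a coefficient $a_I$ that starts at $0$. The pair is \emph{active} during the rounds in $J$.

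Round $i$ has three phases, each of which reads $m$ new windows. The last round has only the first phase.
\begin{description}
\item[(G)] For each window $k$, set
\[
\beta_k=\beta^0+\sum_{\text{active }(I,J)}a_Iz_I,\qquad g_k=g_k(\beta_k),
\]
and then update all active coefficients by
\begin{equation}\label{eq:coef}
a_I\leftarrow a_I-\frac{\ip{g_k}{z_I}_K}{m|J|\,\nu_I}.
\end{equation}
\item[(S)] Let $(I,J)$ be the pair with $\max I=i$, and let $G_I$ be the mean of the $g_k$ computed in the rounds of $I$. Number the windows of this phase by $1,\dots,m$. Starting from $y_1=0$, run
\begin{equation}\label{eq:solve}
y_{k+1}=y_k-\gamma\,(A_ky_k+\lambda y_k-G_I),\qquad\gamma=\frac1{\lambda m},
\end{equation}
and let $z_I$ be the mean of $y_1,\dots,y_m$.
\item[(N)] Let $\nu_I$ be $\lambda\|z_I\|_K^2$ plus the mean of $Q_k(z_I)$ over this phase.
\end{description}
If $z_I=0$, all quotients by $\nu_I$ are read as $0$. The output is the mean of all the $\beta_k$ from the phases (G).

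\paragraph{The dyadic algorithm.} Let $H=\lceil10^5\kappa^4\rceil$ and $\Lambda=32\kappa^2$. Run epochs $j=1,2,\dots$ with
\begin{equation}\label{eq:schedule}
m_j=2^j\lceil\Lambda\rceil,\qquad \lambda_j=\rho\max\Big\{(wm_j)^{-\frac1{2\theta+s}},\ \frac{2\Lambda}{m_j}\Big\}.
\end{equation}
The first epoch starts from $0$, and each later one from the previous output. After $n$ observations, $\hat\beta_n$ is the output of the last completed epoch, or $0$ if there is none.

At any time, each dyadic length has at most one active pair and one running sum of gradients. So the algorithm stores $2H+O(1)$ functions. An observation costs one application of $L_K$ and $O(H)$ vector operations, and is then discarded. The horizon $n$ is not needed.

\begin{theorem}\label{thm:dyadic}
Under Assumptions~\ref{as:moment}--\ref{as:cap}, the dyadic algorithm satisfies, for every $n\ge1$,
\[
\E\|\hat\beta_n-\beta^*\|_C^2\lesssim n^{-\frac{2\theta}{2\theta+s}}+\Big(\frac wn\Big)^{2\theta}.
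\]
If Assumption~\ref{as:r} holds, the same estimator satisfies
\[
\E\|\hat\beta_n-\beta^*\|_K^2\lesssim n^{-\frac{2r}{2r+1+s}}+\Big(\frac wn\Big)^{2r}.
\]
\end{theorem}

The first terms dominate when $w\le n^{1-1/(2\theta+s)}$, and then the window length has no effect on the bound. For $w=1$ this is the condition $2\theta+s\ge1$, which always holds for $\theta\ge1/2$. By the following standard bound, the first terms cannot be improved, even with independent data and unlimited memory.

\begin{proposition}\label{prop:minimax}
Let $w=1$ and $\kappa^2\ge3$. Over the i.i.d.\ Gaussian streams in the two classes of Theorem~\ref{thm:sgd}, every estimator has worst-case errors at least of the orders \eqref{eq:fast}.
\end{proposition}

In finite dimension we obtain the parametric rate with no condition number in the variance term. Theorem~\ref{thm:sgd} rules this out for algorithm \eqref{eq:sgd} already in dimension two.

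\begin{corollary}\label{cor:rank}
If in addition $T_K$ has rank $d$, the dyadic algorithm with $\lambda_j=2\Lambda\rho/m_j$ satisfies
\[
\E\|\hat\beta_n-\beta^*\|_C^2\le C_\kappa\Big(\frac{\sigma^2d}{n}+R^2\Big(\frac{\rho w}{n}\Big)^{2\theta}\Big),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{corollary}

These constants contain a power of $2^H$ and are very large. For weak feedback a simpler method with polynomial constants suffices. In a \emph{short epoch}, let $G$ be the mean of $g_k(\beta^0)$ over $m$ windows. Run \eqref{eq:solve} with this $G$ and $\gamma=256/(\lambda m)$ on the next $m$ windows, and output $\beta^0-z$, where $z$ is the mean of $y_1,\dots,y_m$.

\begin{theorem}\label{thm:short}
Suppose in addition that $\E_kQ_k(\beta)\le\frac{17}{16}\|\beta\|_C^2$ for all $k$ and $\beta$. Then Theorem~\ref{thm:dyadic} and Corollary~\ref{cor:rank} hold for short epochs with $\Lambda=2^{18}\kappa^2$, with constants polynomial in $\kappa$.
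\end{theorem}

The streams of Theorem~\ref{thm:sgd} with $\delta\le1/33$ satisfy this additional condition.

\section{Related Work}\label{sec:related}

For independent data, capacity independent rates of online kernel algorithms were obtained in \cite{YP,TY}, and capacity dependent rates of the averaged algorithm in \cite{DB}. The functional model is treated in \cite{CTFG,GGS,MG}. We take the regularity and capacity conditions and the regularizing function from \cite{MG}. There the rates \eqref{eq:slow} describe the case of no capacity information. Theorem~\ref{thm:sgd} shows that under feedback they are the exact rates of the algorithm for every capacity.

Online regularized learning with non-i.i.d.\ samples was studied in \cite{SZ} for convergent marginal laws, and in \cite{RS} for mixing chains. Chen, Li and Zhang \cite{CLZ} prove consistency for dependent non-stationary streams. They assume an excitation condition and a slowly varying regularization path. Conditional excitation over windows, as in the first half of Assumption~\ref{as:moment}, comes from system identification \cite{Guo}. In finite dimension, \cite{SZZ} obtains errors of order $d/n$ for stochastic gradient descent with dependent data. Theorem~\ref{thm:sgd} shows that, under feedback, such a bound for algorithm \eqref{eq:sgd} cannot be uniform in the conditioning of the design. Closest to our negative result is \cite{JKNN}. It observes that correlation between noise and later covariates biases stochastic gradient descent in autoregression, and it removes the bias for mixing linear systems by replaying buffers in reverse order.

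Batch least squares is known to tolerate feedback \cite{LW,APS}, and its rates can be free of the mixing time after a burn-in period \cite{ZT}. Second-order online kernel methods handle even adversarial data \cite{JGR}, but their memory grows with the effective dimension. Theorem~\ref{thm:dyadic} needs only a bounded number of functions.

Several ingredients of our algorithm have precedents. The short epoch is a version of the streaming method of \cite{FGKS}. Searching over directions produced by a varying preconditioner is the idea of flexible Krylov methods \cite{Saad}, where the operator itself is fixed. The fact that a bounded sequence has nearly equal averages on adjacent dyadic blocks at most scales underlies selective prediction \cite{Dru,QV}. What is new here is their combination, which gives a contraction when both the operator and the preconditioner change adversarially.

We close with the limits of our results. First, we do not know whether constants polynomial in $\kappa$ are possible for strong feedback with bounded memory. Second, the schedule \eqref{eq:schedule} uses $\theta,s,\kappa,\rho$ and $w$. Third, Theorem~\ref{thm:dyadic} does not reach the minimax prediction rate when $2\theta+s<1$, the range also excluded in \cite{DB}, and we do not treat $\theta>1$. Finally, Theorem~\ref{thm:sgd} is a worst-case statement, and the slope and one eigenvalue in its example depend on $n$.

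\section{Error Decomposition and Preliminary Results}\label{sec:prelim}

From now on $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $\mathcal H_K$. Recall that $\ip{L_Kf}{u}=\ip fu_2$ for $u\in\mathcal H_K$. Hence $T=L_KL_C$ is a positive operator on $\mathcal H_K$ with $\ip{Tu}u=\|u\|_C^2$. It has the same nonzero eigenvalues as $T_K$, so Assumption~\ref{as:cap} gives
\[
\Tr T\le\rho,\qquad N=N(\lambda):=\Tr\big(T(T+\lambda)^{-1}\big)\le\min\{\rho/\lambda,(\rho/\lambda)^s\}.
\]
Put $S=T+\lambda$ and define the dual pair of norms
\[
|u|^2=\ip{Su}u=\|u\|_C^2+\lambda\|u\|^2,\qquad |g|_*^2=\ip{S^{-1}g}g .
\]
We write $|u|_\lambda$ when $\lambda$ varies. We shall use the inequalities
\begin{equation}\label{eq:norms}
\|g\|^2\le(\rho+\lambda)|g|_*^2,\qquad \|u\|_C^2\le\min\{1,N\}\,|u|^2 .
\end{equation}

We split $\beta-\beta^*$ at the regularizing function $\beta_\lambda=S^{-1}L_KL_C\beta^*$. The first lemma bounds the deterministic part.

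\begin{lemma}\label{lem:reg}
Under Assumptions~\ref{as:theta} and~\ref{as:cap}, for $0<\lambda\le\lambda'$,
\[
\|\beta_\lambda-\beta^*\|_C\le\Delta:=R\lambda^\theta,\qquad |\beta_\lambda|\le R\rho^\theta,\qquad |\beta_{\lambda'}-\beta_\lambda|_\lambda\le R(\lambda')^\theta .
\]
Under Assumption~\ref{as:r}, also $\|\beta_\lambda-\beta^*\|\le R\lambda^r$.
\end{lemma}

Both errors are therefore controlled by $|\beta-\beta_\lambda|$:
\begin{equation}\label{eq:decomp}
\|\beta-\beta^*\|_C^2\le2|\beta-\beta_\lambda|^2+2R^2\lambda^{2\theta},\qquad
\|\beta-\beta^*\|^2\le\frac2\lambda|\beta-\beta_\lambda|^2+2R^2\lambda^{2r}.
\end{equation}
Next we split a gradient into its conditional mean and a martingale difference. Assumptions~\ref{as:moment}--\ref{as:cap} are in force in the next two lemmas.

\begin{lemma}\label{lem:grad}
The operator $S_k=\E_kA_k+\lambda$ satisfies $S\preceq S_k\preceq\kappa S$. Let $y,\beta_k\in\mathcal H_K$ be determined before window $k$. Then
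\begin{equation}\label{eq:Avar}
\E_k\|(A_k-\E_kA_k)y\|^2\le\kappa^2\rho\,|y|^2 .
\end{equation}
Put $e_k=\beta_k-\beta_\lambda$, $q_k=|e_k|+\Delta$, $h_k=\E_kg_k(\beta_k)$ and $\xi_k=g_k(\beta_k)-h_k$. Then
\begin{gather}
\ip{h_k}{e_k}\ge|e_k|^2-\kappa\Delta|e_k|,\qquad |h_k|_*\le\kappa q_k,\label{eq:mean}\\
\E_k\ip{\xi_k}y^2\le2\kappa^2\Big(q_k^2+\frac{\sigma^2}w\Big)\|y\|_C^2,\qquad
\E_k|\xi_k|_*^2\le2\kappa^2\Big(q_k^2+\frac{\sigma^2}w\Big)N .\label{eq:noise}
\end{gather}
\end{lemma}

The output of phase (S) need not be close to $S^{-1}G_I$. It is, however, a descent direction of the right size, and phase (N) measures its length.

\begin{lemma}\label{lem:solve}
Let $m\ge32\kappa^2(1+\rho/\lambda)$. Let $z$ and $\nu$ be produced by phases {\rm(S)} and {\rm(N)} from a square integrable $G$ determined earlier, and put $Z=\E\ip Gz$. Then
\[
\E|z|^2\le3Z,\qquad\E|G|_*^2\le6\kappa^2Z,\qquad\E\nu\le3\kappa Z,\qquad
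\frac{|z|^2}\nu\le1+\frac\rho\lambda,\qquad\E\frac{|z|^2}\nu\le3 .
\]
\end{lemma}

\section{Analysis for the Online Regularized Algorithm}\label{sec:sgd}

In this section $w=1$. We first construct the stream for the lower bounds. Fix a tuning and $0<\delta\le1/8$, and put
\[
\mu=2^{-1/s}\rho,\qquad\tau=\tau_0\,n^{-\frac1{2\theta+1}},\qquad b=\tfrac12R(\mu\tau)^\theta,
\]
where $\tau_0\le1/16$ is a small constant chosen below. Let $\phi_1,\phi_2$ be orthonormal eigenfunctions of $L_K$ with eigenvalues $\ell_1,\ell_2>0$. Then $\psi_j=\ell_j^{1/2}\phi_j$ are orthonormal in $\mathcal H_K$. Take $\beta^*=-b(\mu\tau)^{-1/2}\psi_2$. For the iterates of \eqref{eq:sgd}, put
\[
u_k=\sqrt\mu\,\ip{\beta_k}{\psi_1},\qquad v_k=\sqrt{\mu\tau}\,\ip{\beta_k-\beta^*}{\psi_2}.
\]
Given the past, draw independently a uniform sign $\omega_k$, a noise $\varepsilon_k\sim\mathcal N(0,\sigma^2)$, and a sign $\eta_k$ with
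\[
\E_k\eta_k=-\delta\sgn(u_k),\qquad\sgn(0)=0 .
\]
The curve is
\[
X_k=\sqrt\mu\,\omega_k\big(\ell_1^{-1/2}\phi_1+\sqrt\tau\,\eta_k\ell_2^{-1/2}\phi_2\big).
\]

To check the assumptions, take $L_C=(1-\delta)\mu(\ell_1^{-1}\phi_1\otimes\phi_1+\tau\ell_2^{-1}\phi_2\otimes\phi_2)$. Any $\beta$ gives $\ip\beta{X_k}_2=\omega_k(x+\eta_ky)$ for numbers $x,y$ with $\|\beta\|_C^2=(1-\delta)(x^2+y^2)$. Moreover,
\[
\E_k(x+\eta_ky)^2\ge(1-\delta)(x^2+y^2),\qquad\E_k(x+\eta_ky)^4\le2(1+\delta)(x^2+y^2)^2 .
\]
Since $2(1+\delta)\le3(1-\delta)^2$, Assumption~\ref{as:moment} holds. The operator $T_K=T_C$ has nonzero eigenvalues $(1-\delta)\mu$ and $(1-\delta)\mu\tau$, which gives Assumption~\ref{as:cap}. Assumption~\ref{as:theta} holds, and so does Assumption~\ref{as:r} if $\theta>1/2$, with an element of norm $(1-\delta)^{1/2-\theta}R/2\le R$.

Put $t_k=\mu\gamma_k$, $a_k=1-\gamma_k\lambda_k-t_k$ and $c_k=1-\gamma_k\lambda_k-\tau t_k$. Since $2\mu\le\rho$,
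\begin{equation}\label{eq:order}
0\le t_k\le a_k\le c_k,\qquad a_k\le1-t_k,\qquad c_k\le1-\tau t_k .
\end{equation}
The variable $\zeta_k=\omega_k\varepsilon_k$ has law $\mathcal N(0,\sigma^2)$ and is independent of the past and of $\eta_k$. Algorithm \eqref{eq:sgd} becomes $u_1=0$, $v_1=b$ and
\begin{align}
u_{k+1}&=a_ku_k-t_k\eta_kv_k+t_k\zeta_k,\label{eq:u}\\
v_{k+1}&=c_kv_k+(1-c_k-\tau t_k)b+\delta\tau t_k|u_k|+\tau t_k\chi_k,\label{eq:v}
\end{align}
where $\chi_k=\eta_k\zeta_k-(\eta_k-\E_k\eta_k)u_k$ is a martingale difference. The law of this system is invariant under $(u,\eta,\zeta)\mapsto(-u,-\eta,-\zeta)$. Hence $\E\eta_k=0$, and the pairs $(X_k,Y_k)$ are identically distributed.

Define $\tilde v_1=0$, $W_1=0$ and
\[
\tilde v_{i+1}=c_i\tilde v_i+\tau t_i\chi_i,\qquad W_{i+1}=(a_i^2W_i^2+t_i^2)^{1/2}.
\]
By \eqref{eq:order}, $W_i\le1$. For a fixed $k\le n+1$ put
\[
P_i=\prod_{l=i+1}^{k-1}c_l,\qquad\alpha_i=t_iP_i,\qquad\Gamma=1+\sum_i\alpha_iW_i,
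\]
where unmarked sums run over $1\le i<k$. We have $\tau\sum_i\alpha_i\le\sum_i(1-c_i)P_i\le1$. Solving \eqref{eq:v} gives
\begin{equation}\label{eq:vsol}
v_k=b\Big(1-\tau\sum_i\alpha_i\Big)+\delta\tau\sum_i\alpha_i|u_i|+\tilde v_k .
\end{equation}
In particular $v_k\ge\tilde v_k$ for every $k$. The next three lemmas show that the middle term is large whenever the first is small.

\begin{lemma}\label{lem:chi}
With $D=3(\sigma+R\rho^\theta)$, we have $\E\chi_i^2\le D^2$ for all $i\le n$.
\end{lemma}
\begin{proof}
Let $U$ and $V$ be the largest $L^2$ norms of $u_k$ and $v_k$ over $k\le n+1$. Then $\E\chi_i^2\le(\sigma+U)^2$, so
\[
\E\tilde v_k^2\le\tau^2\sum_i\alpha_i^2(\sigma+U)^2\le\tau(\sigma+U)^2 .
\]
By \eqref{eq:vsol}, $V\le b+U/8+(\sigma+U)/4$. Solving \eqref{eq:u} and using $t_i\le1-a_i$ gives $U\le\sigma+V$. Hence $U\le2\sigma+2b$, and $b\le R\rho^\theta$ finishes the proof.
\end{proof}

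\begin{lemma}\label{lem:compare}
For $j\le n+1$,
\[
\E|u_j|\ge\sqrt{2/\pi}\,\sigma W_j-\delta\sum_{i<j}t_i\Big(\prod_{l=i+1}^{j-1}a_l\Big)\E|\tilde v_i| .
\]
\end{lemma}
\begin{proof}
Let $\Phi_i(x)$ be the expected absolute value at time $j$ of the recursion $x_{l+1}=a_lx_l+t_l\zeta_l$ started from $x_i=x$. Then $\Phi_j(x)=|x|$ and $\Phi_1(0)=\sqrt{2/\pi}\,\sigma W_j$. For $i<j$, the function $\Psi(x)=\E\Phi_{i+1}(x+t_i\zeta_i)$ is even and convex, hence nondecreasing on $[0,\infty)$. It is Lipschitz with constant $\prod_{l=i+1}^{j-1}a_l$, and $\Psi(a_ix)=\Phi_i(x)$. By Jensen's inequality in $\eta_i$,
\[
\E_i\Phi_{i+1}(u_{i+1})\ge\Psi\big(a_iu_i+\delta t_i\sgn(u_i)v_i\big)
\ge\Phi_i(u_i)-\delta t_i\Big(\prod_{l=i+1}^{j-1}a_l\Big)\max\{-v_i,0\}.
\]
The second inequality follows from monotonicity if $v_i\ge0$, and from the Lipschitz bound otherwise. Now use $v_i\ge\tilde v_i$, take expectations and sum over $i$.
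\end{proof}

\begin{lemma}\label{lem:Gamma}
$\big(\sum_i\alpha_i\big)^3\le4n\Gamma^2$ and $\sum_i\alpha_i\E|\tilde v_i|\le2D\sqrt\Gamma$.
\end{lemma}
\begin{proof}
Let $d_i=W_{i+1}-a_iW_i\ge0$. Then $t_i^2=d_i(W_{i+1}+a_iW_i)\le2d_iW_{i+1}$. Since $P_{i-1}=c_iP_i$ and $c_i-a_i\le t_i$,
\[
\sum_iP_id_i=\sum_i(P_iW_{i+1}-P_{i-1}W_i)+\sum_i(c_i-a_i)P_iW_i\le\Gamma .
\]
It follows that
\[
\sum_iP_it_i^2\le2\Gamma,\qquad\sum_i\alpha_iW_{i+1}\le\sum_i\alpha_iW_i+\sum_iP_id_i\le2\Gamma .
\]
As $t_i\le(2d_i)^{1/3}(t_iW_{i+1})^{1/3}$, H\"older's inequality gives
\[
\Big(\sum_iP_it_i\Big)^3\le\Big(2\sum_iP_id_i\Big)\Big(\sum_i\alpha_iW_{i+1}\Big)\Big(\sum_iP_i\Big)\le4n\Gamma^2 .
\]

By \eqref{eq:order}, both $c_i$ and $1-c_i$ are at least $\tau t_i$, so $c_i(1-c_i)\ge\tau t_i/2$. With Lemma~\ref{lem:chi}, this yields
\[
P_i\E\tilde v_{i+1}^2\le P_{i-1}\E\tilde v_i^2-\frac\tau2\alpha_i\E\tilde v_i^2+\tau^2D^2P_it_i^2 .
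\]
Summing gives $\sum_i\alpha_i\E\tilde v_i^2\le4\tau D^2\Gamma$. The second claim follows from the Cauchy--Schwarz inequality and $\sum_i\alpha_i\le1/\tau$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sgd}.}
\emph{Lower bounds.} Since $t_j\le2(c_j-a_j)$, telescoping gives
\[
\sum_{j=i+1}^{k-1}\alpha_j\prod_{l=i+1}^{j-1}a_l\le2\sum_{j=i+1}^{k-1}\Big(P_{j-1}\prod_{l=i+1}^{j-1}a_l-P_j\prod_{l=i+1}^{j}a_l\Big)\le2P_i .
\]
Lemmas~\ref{lem:compare} and~\ref{lem:Gamma} therefore yield
\[
\sum_i\alpha_i\E|u_i|\ge\sqrt{2/\pi}\,\sigma(\Gamma-1)-4\delta D\sqrt\Gamma .
\]
The right side is at least $\sigma\Gamma/2$ once $\Gamma\ge\Gamma_0$, where $\Gamma_0$ depends only on $D/\sigma$. Choose $\tau_0$ so that $\tau_0^{-3/2}\ge6\Gamma_0$.

If $\tau\sum_i\alpha_i\le1/2$, then $\E v_k\ge b/2$ by \eqref{eq:vsol}. Otherwise Lemma~\ref{lem:Gamma} gives $\Gamma\ge\tau^{-3/2}/(6\sqrt n)$, which is at least $\Gamma_0$ because $\theta\le1$. In that case
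\[
\E v_k\ge\frac{\delta\tau\sigma\Gamma}2\ge\frac{\delta\sigma}{12\sqrt{\tau n}} .
\]
In both cases $\E v_k\gtrsim n^{-\theta/(2\theta+1)}$, uniformly in $k\le n+1$. The same bound holds for the mean of $\bar v=\sum_kp_kv_k$. Finally,
\[
\|\bar\beta-\beta^*\|_C^2\ge(1-\delta)\bar v^2,\qquad\|\bar\beta-\beta^*\|_K^2\ge\bar v^2/(\mu\tau).
\]
Since $(2\theta-1)/(2\theta+1)=r/(r+1)$, Jensen's inequality gives both lower bounds.

\emph{Upper bounds.} Consider any stream in the class. For $\lambda\le\rho$, Lemma~\ref{lem:grad} and \eqref{eq:norms} give $\E_k\|g_k(\beta_k)\|^2\le4\kappa^2\rho q_k^2+2\kappa^2\rho\sigma^2$ and $2\ip{h_k}{e_k}\ge|e_k|^2-\kappa^2\Delta^2$. So a step of size $\gamma\le1/(16\kappa^2\rho)$ satisfies
\begin{equation}\label{eq:energy}
\E\|e_{k+1}\|^2\le\E\|e_k\|^2-\frac\gamma2\E|e_k|^2+2\kappa^2\gamma(\Delta^2+\gamma\rho\sigma^2).
\end{equation}
Use stages $j=0,1,\dots$ of length $n_j=2^j\lceil160\kappa^2\rceil$, with constant parameters
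\[
\lambda_{(j)}=\rho\,2^{-j/(2\theta+1)},\qquad\gamma_{(j)}=2^{-2\theta j/(2\theta+1)}/(16\kappa^2\rho).
\]
Then $\gamma_{(j)}\lambda_{(j)}n_j\ge10$ and $\Delta^2+\gamma_{(j)}\rho\sigma^2\lesssim\lambda_{(j)}^{2\theta}$.

Let $E_j$ be $\lambda_{(j)}\E\|\beta_k-\beta_{\lambda_{(j)}}\|^2$ at the start of stage $j$. By \eqref{eq:energy}, the inequality $|e|^2\ge\lambda\|e\|^2$ and Lemma~\ref{lem:reg},
\[
E_0\le R^2\rho^{2\theta},\qquad E_{j+1}\le2e^{-5}E_j+C\lambda_{(j)}^{2\theta}
\]
for a constant $C$. Since $\lambda_{(j)}^{2\theta}\le2\lambda_{(j+1)}^{2\theta}$, induction gives $E_j\lesssim\lambda_{(j)}^{2\theta}$. Summing \eqref{eq:energy} over stage $j$ now shows that the mean $\bar\beta$ of its iterates has $\E|\bar\beta-\beta_{\lambda_{(j)}}|^2\lesssim\lambda_{(j)}^{2\theta}$. For the last completed stage $\lambda_{(j)}\asymp n^{-1/(2\theta+1)}$, and \eqref{eq:decomp} gives both bounds. If no stage is complete, $n$ is bounded and we take $\bar\beta=\beta_1$. \qed

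\section{Analysis for the Dyadic Algorithm}\label{sec:dyadic}

The Newton step $\beta^0-z$ of the short epoch can move away from the target when $\kappa$ is large. Suppose that $S$ is a multiple of the identity in the plane. Let $S_k=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ while the gradient is measured, and $S_k=\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$ while the system is solved. Without noise, the error $e=(1,0)$ gives the exact solution $z=(-3,8)$, and $e-tz$ is longer than $e$ for all $t>0$.

The dyadic epoch uses $z_I$ differently. The update \eqref{eq:coef} makes the later gradient $G_J$ nearly orthogonal to $z_I$ for most pairs, while $G_I$ is well correlated with $z_I$. So $G_I$ can be large only if $G_I-G_J$ is large. But the weighted sum of the squared differences over all $H$ scales is bounded independently of $H$. This forces the mean gradient to be small, and the error with it.

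\begin{proposition}\label{prop:epoch}
Suppose Assumptions~\ref{as:moment}--\ref{as:cap} hold, $m\ge32\kappa^2(1+\rho/\lambda)$ and $H\ge10^5\kappa^4$. Let $\beta^0$ be square integrable and determined before the epoch. Then the output $\beta^+$ of the dyadic epoch satisfies
\begin{equation}\label{eq:epoch}
\E|\beta^+-\beta_\lambda|^2\le\frac1{16}\E|\beta^0-\beta_\lambda|^2+14\kappa^2F,\qquad F=\Delta^2+\frac{\sigma^2N}{wm}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\nu_I\ge\lambda\|z_I\|^2$, the update \eqref{eq:coef} changes $a_Iz_I$ by at most $\|g_k\|/(\lambda m)$ in norm. By induction, all functions computed in the epoch are square integrable. Also $\ip g{z_I}^2/\nu_I\le\|g\|^2/\lambda$, so all expectations below are finite.

Sums over $k$ run over the $M=2^Hm$ windows of the phases (G). We write $k\in J$ if window $k$ belongs to a round in $J$. Let $G_J$ be the mean of $g_k$ over $k\in J$, and let $\bar G$ be the mean of all $g_k$. For a pair $(I,J)$ put
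\[
\pi_I=\frac{|I|}{2^H}=\frac{m|J|}M,\qquad d_I=\E|G_I-G_J|_*^2,\qquad p_I=\E\frac{\ip{G_J}{z_I}^2}{\nu_I}.
\]
With the notation of Lemma~\ref{lem:grad}, let
\[
e^0=\beta^0-\beta_\lambda,\qquad V=\frac1M\sum_k\E|e_k|^2,\qquad P=\sum_{(I,J)}\pi_Ip_I .
\]
Note that $M^{-1}\sum_k\E q_k^2\le2(V+\Delta^2)$.

\emph{Step 1: the mean gradient controls $V$ and $P$.} Let $a_{I,k}$ be the value of $a_I$ used at window $k\in J$. The coefficient starts at $0$ and ends at $-\ip{G_J}{z_I}/\nu_I$. Squaring \eqref{eq:coef} and summing gives
\[
\sum_{k\in J}a_{I,k}\ip{g_k}{z_I}=-\frac{m|J|}2\,\frac{\ip{G_J}{z_I}^2}{\nu_I}+\frac1{2m|J|}\sum_{k\in J}\frac{\ip{g_k}{z_I}^2}{\nu_I}.
\]
Sum over all pairs and use $\sum_{\text{active}}a_{I,k}z_I=e_k-e^0$. Taking expectations, we obtain
\begin{equation}\label{eq:identity}
\frac1M\sum_k\E\ip{h_k}{e_k}+\frac P2=\E\ip{\bar G}{e^0}+\mathcal R,\qquad
\mathcal R=\frac1{2M}\sum_{(I,J)}\frac1{m|J|}\sum_{k\in J}\E\frac{\ip{g_k}{z_I}^2}{\nu_I}.
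\end{equation}
For $k\in J$, both $z_I$ and $\nu_I$ are determined before window $k$. Lemma~\ref{lem:grad} and \eqref{eq:norms} give
\[
\E_k\ip{g_k}{z_I}^2\le\big(3\kappa^2q_k^2+2\kappa^2\sigma^2N/w\big)|z_I|^2 .
\]
From Lemma~\ref{lem:solve}, we use the pathwise bound on $|z_I|^2/\nu_I$ for the first term and the bound on its mean for the second. At each window the active pairs satisfy $\sum1/|J|\le2$, and there are fewer than $2^H$ pairs. Hence
\[
\mathcal R\le\frac{6\kappa^2(1+\rho/\lambda)}m(V+\Delta^2)+\frac{3\kappa^2\sigma^2N}{wm}\le\frac{V+\Delta^2}4+\frac{3\kappa^2\sigma^2N}{wm}.
\]
By \eqref{eq:mean}, the first term in \eqref{eq:identity} is at least $\frac34V-\kappa^2\Delta^2$. Thus $(V+P)/2\le\E\ip{\bar G}{e^0}+3\kappa^2F$, and
\begin{equation}\label{eq:step1}
\Theta:=V+P+F\le2\,\E\ip{\bar G}{e^0}+7\kappa^2F .
\end{equation}

\emph{Step 2: the differences are summable over all scales.} By Lemma~\ref{lem:grad}, the orthogonality of martingale differences and $N/m\le1/32$,
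\[
2^{-H}\sum_{i=1}^{2^H}\E|G_{\{i\}}|_*^2\le\frac2M\sum_k\Big(\E|h_k|_*^2+\frac1m\E|\xi_k|_*^2\Big)\le5\kappa^2(V+F).
\]
The parallelogram law gives, for each pair,
\[
\pi_I|G_I|_*^2+\pi_I|G_J|_*^2=2\pi_I|G_{I\cup J}|_*^2+\frac{\pi_I}2|G_I-G_J|_*^2 .
\]
These identities telescope over the dyadic tree, so
\begin{equation}\label{eq:step2}
\sum_{(I,J)}\pi_Id_I\le10\kappa^2(V+F).
\end{equation}

\emph{Step 3: every scale controls the mean gradient.} Let $Z_I=\E\ip{G_I}{z_I}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:solve},
\[
Z_I=\E\ip{G_I-G_J}{z_I}+\E\ip{G_J}{z_I}\le\sqrt{3Z_Id_I}+\sqrt{3\kappa Z_Ip_I}.
\]
Hence $Z_I\le6(d_I+\kappa p_I)$, and Lemma~\ref{lem:solve} gives $\E|G_I|_*^2\le36\kappa^2(d_I+\kappa p_I)$.

For each of the $H$ possible lengths of $I$, the vector $\bar G$ is the convex combination of the corresponding $G_{I\cup J}$ with weights $2\pi_I$. Moreover $2|G_{I\cup J}|_*^2\le4|G_I|_*^2+|G_I-G_J|_*^2$. Summing over the lengths and using \eqref{eq:step2}, we get
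\begin{equation}\label{eq:step3}
H\,\E|\bar G|_*^2\le\sum_{(I,J)}\pi_I\big(145\kappa^2d_I+144\kappa^3p_I\big)\le1450\kappa^4\Theta .
\end{equation}

\emph{Conclusion.} By \eqref{eq:step3} and the Cauchy--Schwarz inequality,
\[
2\,\E\ip{\bar G}{e^0}\le\frac\Theta2+\frac{2900\kappa^4}H\E|e^0|^2 .
\]
Now \eqref{eq:step1} gives $\Theta\le5800\kappa^4H^{-1}\E|e^0|^2+14\kappa^2F$. By convexity $\E|\beta^+-\beta_\lambda|^2\le V\le\Theta$, which proves \eqref{eq:epoch}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:dyadic} and Corollary~\ref{cor:rank}.}
For both schedules, $\lambda_j$ is nonincreasing and
\[
m_j\ge\Lambda(1+\rho/\lambda_j),\qquad\lambda_1\ge\rho/2,\qquad\lambda_{j-1}^{2\theta}\le4\lambda_j^{2\theta}.
\]
Let $\beta^{(j)}$ be the output of epoch $j$, and put
\[
D_j=\E|\beta^{(j)}-\beta_{\lambda_j}|_{\lambda_j}^2,\qquad F_j=R^2\lambda_j^{2\theta}+\frac{\sigma^2N(\lambda_j)}{wm_j}.
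\]
Then $F_{j-1}\le4F_j$. By \eqref{eq:epoch} and Lemma~\ref{lem:reg}, $D_1\le F_1/4+14\kappa^2F_1$ and
\[
D_j\le\tfrac18(D_{j-1}+F_{j-1})+14\kappa^2F_j,\qquad j\ge2 .
\]
Induction gives $D_j\le30\kappa^2F_j$.

If $j$ is the last epoch completed after $n$ observations, then $wm_j\le n\le12\cdot2^Hwm_j$. For the schedule \eqref{eq:schedule} we have $N(\lambda_j)\le(\rho/\lambda_j)^s$ and $1/(wm_j)\le(\lambda_j/\rho)^{2\theta+s}$. Therefore
\[
F_j\lesssim\lambda_j^{2\theta},\qquad\lambda_j\lesssim n^{-\frac1{2\theta+s}}+\frac wn .
\]
Both bounds of the theorem follow from \eqref{eq:decomp}. For the corollary, use $N(\lambda_j)\le d$ instead.

If no epoch is complete, then $w/n$ is bounded below by a constant depending only on $\kappa$. The claims then follow from $\|\beta^*\|_C\le R\rho^\theta$ and, under Assumption~\ref{as:r}, $\|\beta^*\|\le R\rho^r$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:short}.}
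It suffices to prove \eqref{eq:epoch} for a short epoch with $m\ge2^{18}\kappa^2(1+\rho/\lambda)$. The preceding proof then applies with $n\le8wm_j$, which gives constants polynomial in $\kappa$.

Let $e^0=\beta^0-\beta_\lambda$ and $E=(\E|e^0|^2)^{1/2}$. By the additional hypothesis and \eqref{eq:h} below, $|h_k-Se^0|_*\le(|e^0|+\Delta)/16$. Together with \eqref{eq:noise} and $(2\kappa^2N/m)^{1/2}\le1/360$, this gives
\[
E':=\big(\E|G-Se^0|_*^2\big)^{1/2}\le\frac{E+\Delta}{15}+\Big(\frac{2\kappa^2\sigma^2N}{wm}\Big)^{1/2}\le\frac E{15}+\frac32\kappa\sqrt F .
\]

Let $z^*=S^{-1}G$ and $x_k=y_k-z^*$. Then
\[
x_{k+1}=x_k-\gamma\big[(A_k+\lambda)x_k+(A_k-T)z^*\big].
\]
The conditional mean of the bracket has inner product with $x_k$ at least
\[
|x_k|^2-\tfrac1{16}|z^*||x_k|\ge\tfrac34|x_k|^2-\tfrac1{256}|z^*|^2 .
\]
By \eqref{eq:norms} and \eqref{eq:Avar}, its conditional second moment is at most $4\kappa^2(\rho+\lambda)(|x_k|^2+|z^*|^2)$. Moreover $4\gamma\kappa^2(\rho+\lambda)\le1/256$ and $\|x_1\|^2/(\gamma m)\le|z^*|^2/256$. Expanding $\|x_{k+1}\|^2$ and summing gives
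\[
\E|z-z^*|^2\le\frac1m\sum_{k=1}^m\E|x_k|^2\le\frac1{64}\E|z^*|^2\le\frac{(E+E')^2}{64}.
\]
Hence
\[
\big(\E|e^0-z|^2\big)^{1/2}\le E'+\frac{E+E'}8\le\frac E5+2\kappa\sqrt F .
\]
The inequality $(x+y)^2\le\frac32x^2+3y^2$ now gives \eqref{eq:epoch}. \qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:reg}}

The first and last bounds are from \cite{MG}. Applying $L_C^{1/2}$ to $S\beta_\lambda=L_KL_C\beta^*$ gives
\[
L_C^{1/2}(\beta_\lambda-\beta^*)=-\lambda(T_K+\lambda)^{-1}T_K^\theta g^*,
\]
whose norm is at most $R\lambda^\theta$. Under Assumption~\ref{as:r}, $\beta^*=T^rL_K^{1/2}g_*$ with $\|L_K^{1/2}g_*\|\le R$. So $\beta_\lambda-\beta^*=-\lambda S^{-1}\beta^*$ has norm at most $R\lambda^r$.

Next, $|\beta_\lambda|^2=\ip{L_C\beta^*}{\beta_\lambda}_2\le\|\beta^*\|_C|\beta_\lambda|$ and $\|\beta^*\|_C\le R\rho^\theta$. Finally, $u=\beta_{\lambda'}-\beta_\lambda$ satisfies $(T+\lambda)u=(\lambda-\lambda')\beta_{\lambda'}$, and $\lambda'\beta_{\lambda'}=L_KL_C(\beta^*-\beta_{\lambda'})$. Therefore
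\[
|u|_\lambda^2\le\|\beta^*-\beta_{\lambda'}\|_C\|u\|_C\le R(\lambda')^\theta|u|_\lambda .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:grad}}

Let $\hat\Sigma_k=w^{-1}\sum_{i\in B_k}X_i\otimes X_i$ and $\Sigma_k=\E_k\hat\Sigma_k$, so that $A_k=L_K\hat\Sigma_k$. Assumption~\ref{as:moment} gives $L_C\preceq\Sigma_k\preceq\kappa L_C$, and hence $S\preceq S_k\preceq\kappa S$. By the Cauchy--Schwarz inequality it also gives
\begin{equation}\label{eq:four}
\E_k\ip{\hat\Sigma_kf}{f'}_2^2\le\E_k[Q_k(f)Q_k(f')]\le\kappa^2\|f\|_C^2\|f'\|_C^2 .
\end{equation}
Taking $f=y$ and summing over $f'$ in an orthonormal basis of $\mathcal H_K$ proves \eqref{eq:Avar}.

Since $\lambda\beta_\lambda=L_KL_C(\beta^*-\beta_\lambda)$,
\begin{equation}\label{eq:h}
h_k=L_K\Sigma_k(\beta_k-\beta^*)+\lambda\beta_k=S_ke_k+L_K(\Sigma_k-L_C)(\beta_\lambda-\beta^*).
\end{equation}
The inner product of the last term with any $u\in\mathcal H_K$ is at most $(\kappa-1)\Delta\|u\|_C$ in absolute value. This proves \eqref{eq:mean}.

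Finally,
\[
\ip{g_k(\beta_k)-\lambda\beta_k}y=\ip{\hat\Sigma_k(\beta_k-\beta^*)}y_2-\frac1w\sum_{i\in B_k}\varepsilon_i\ip{X_i}y_2 .
\]
By \eqref{eq:four}, the first term has conditional second moment at most $\kappa^2q_k^2\|y\|_C^2$. The second is a sum of martingale differences, with conditional second moment at most $\kappa\sigma^2\|y\|_C^2/w$. This gives the first bound in \eqref{eq:noise}. The second follows by summing over $y=S^{-1/2}f'$, with $f'$ in an orthonormal basis. \qed

\subsection{Proof of Lemma~\ref{lem:solve}}

We condition on the past at the start of phase (S), so that $G$ is fixed. The stated bounds follow by taking expectations at the end. Put
\[
V=\frac1m\sum_{k=1}^m\E|y_k|^2,\qquad V'=\lambda\,\E\|y_{m+1}\|^2 .
\]
Summing \eqref{eq:solve} and taking expectations gives
\[
G=\frac1m\sum_{k=1}^m\E[S_ky_k]+\lambda\,\E y_{m+1}.
\]
Hence $|G|_*\le\kappa\sqrt V+\sqrt{V'}$, and so
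\begin{equation}\label{eq:reverse}
|G|_*^2\le2\kappa^2(V+V').
\end{equation}

By \eqref{eq:norms} and Lemma~\ref{lem:grad}, $\E_k\|(A_k+\lambda)y_k\|^2\le2\kappa^2(\rho+\lambda)|y_k|^2$. Since $\gamma(\rho+\lambda)\le1/(32\kappa^2)$,
\[
\E_k\|y_{k+1}\|^2\le\|y_k\|^2-2\gamma|y_k|^2+2\gamma\ip G{y_k}+\gamma\Big(\frac{|y_k|^2}8+\frac{|G|_*^2}{16\kappa^2}\Big).
\]
Sum over $k$, divide by $\gamma m=1/\lambda$ and use \eqref{eq:reverse}. This gives $V+V'\le2Z+(V+V')/8$, so $V+V'\le3Z$. The first two claims follow from $\E|z|^2\le V$ and \eqref{eq:reverse}.

Now condition on the past at the start of phase (N), and let $z\ne0$. By Assumption~\ref{as:moment}, $\nu$ is the sum of a variable with values in $[\,|z|^2,\kappa|z|^2]$ and a mean of martingale differences with variance at most $\kappa^2|z|^4/m$. Thus $\E\nu\le\kappa|z|^2$, which gives the third claim. The fourth follows from $\nu\ge\lambda\|z\|^2$. By Chebyshev's inequality, $\nu<|z|^2/2$ with probability at most $4\kappa^2/m$. Therefore
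\[
\E\frac{|z|^2}\nu\le2+\frac{4\kappa^2}m\Big(1+\frac\rho\lambda\Big)\le3 .\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:minimax}}

Let $\phi_1,\dots,\phi_d$ be orthonormal eigenfunctions of $L_K$ with eigenvalues $\ell_j>0$, and put $\psi_j=\ell_j^{1/2}\phi_j$ and $\mu=\rho d^{-1/s}$. Take independent centered Gaussian curves with covariance $L_C=\mu\sum_{j\le d}\ell_j^{-1}\phi_j\otimes\phi_j$, noise $\mathcal N(0,\sigma^2)$, and the slopes
\[
\beta^*_\omega=R\mu^{\theta-1/2}d^{-1/2}\sum_{j\le d}\omega_j\psi_j,\qquad\omega\in\{-1,1\}^d .
\]
These streams satisfy Assumptions~\ref{as:moment}--\ref{as:cap}, and also Assumption~\ref{as:r} if $\theta>1/2$. When one sign changes, the Kullback--Leibler divergence between the laws of the sample is $2nR^2\mu^{2\theta}/(d\sigma^2)$. This is at most $1$ for a suitable $d\asymp n^{s/(2\theta+s)}$.

Under this bound, Assouad's lemma \cite[Theorem 2.12]{Tsy} states that every estimator of $\omega$ has worst-case expected Hamming error at least a fixed multiple of $d$. So the worst-case prediction error is at least of order $\mu^{2\theta}$, and the worst-case estimation error is at least of order $\mu^{2\theta-1}$. Since $\mu\asymp n^{-1/(2\theta+s)}$, these are the rates \eqref{eq:fast}. \qed

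\end{document}
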